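\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\GP}{\mathsf{GP}^2}
\newcommand{\Aut}{\mathsf{Aut}_p}
\newcommand{\Div}{\mathsf{Div}}
\newcommand{\Pow}{\mathsf{Pow}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\Tower}{\mathsf{TOWER}}
\newcommand{\Cl}{\mathsf{Cl}}
\newcommand{\Col}{\mathsf{Col}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\ccone}{\overline{\operatorname{cone}}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\cnt}[1]{\#_y[#1]}
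\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{Guarded two-variable logic with non-linear local arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the theorem of Benedikt, Lu and Tan that finite satisfiability is $\EXP$-complete for $\GP$, the guarded two-variable logic with linear constraints on counts of neighbors. We add three kinds of non-linear constraints, one kind at a time. If constraints may be given by finite automata that read the counts in a fixed base, the problem remains $\EXP$-complete. If they may say that one count divides another, it is decidable. If they may use the function $2^x$, it is $\Tower$-complete, although the existential theory of the underlying arithmetic is in $\mathsf{NP}$. All three decision procedures also handle homogeneous linear comparisons between global cardinalities. With divisibility or with $2^x$, the further constraint that one predicate has exactly one element makes the problem undecidable.
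\end{abstract}

\section{Introduction}

The \emph{finite satisfiability problem} of a logic asks whether a given sentence has a finite model. A well-studied way to make it decidable is to allow only two variables and to guard quantifiers by atoms. The resulting logic tolerates a good deal of counting. With quantifiers of the form ``at least $k$ neighbors'' the problem is $\EXP$-complete~\cite{ph}. The logic $\GP$ goes further and allows linear constraints between counts of neighbors. Its finite satisfiability problem was shown decidable in~\cite{bopt}, and Benedikt, Lu and Tan~\cite{blt} proved that it is still in $\EXP$, even with congruences. More recently, Benedikt, Lu, Perry and Tan~\cite{blpt} showed that decidability survives the addition of linear constraints on global cardinalities.

In all these results the local constraints define semilinear sets. They cannot say that a node has a power of two many successors, or that its in-degree divides its out-degree. For \emph{global} constraints on two-variable logic with counting, it is observed in~\cite{blt} that any decidable extension of Presburger arithmetic can be used, for example those of B\"uchi and Semenov. A global constraint is applied to a single tuple of numbers. A local constraint is applied to one tuple for each element, and the sums of these unboundedly many tuples have to agree. A decision procedure for the arithmetic gives no direct access to such sums.

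Here we decide finite satisfiability for three non-linear extensions of $\GP$.
\begin{itemize}
\item With constraints given by finite automata reading the counts in a fixed base, the problem is $\EXP$-complete (Theorem~\ref{thm:aut}). This gives the bound of~\cite{blt} for a strictly more expressive logic.
\item With divisibility between counts, it is decidable (Theorem~\ref{thm:div}). We do not determine the complexity in this case.
\item With the function $2^x$, it is $\Tower$-complete (Theorem~\ref{thm:pow}). Thus an arithmetic whose existential theory is in $\mathsf{NP}$ can have a non-elementary cost when it is used locally.
\end{itemize}
Each of the three logics also includes homogeneous linear comparisons of global cardinalities, such as $|A|>2|B|$. For the last two, homogeneity cannot be dropped: one constraint $|O|=1$ leads to undecidability (Theorem~\ref{thm:neg}). Table~\ref{tab} collects the results.

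The proofs replace the Kleene star used in~\cite{blt} by a convex cone. A sentence has a finite model exactly when, for one of finitely many definable sets of integer vectors, a target vector lies in the cone that the set generates. For automata this can be tested by linear programming. For divisibility and exponentiation the cones need not be polyhedral. Our main technical step is to show that non-membership nevertheless always has a certificate with \emph{integer} coefficients, which can be checked inside the arithmetic.

\section{Preliminaries}

\para{Basic notions}
Vocabularies consist of unary and binary predicates. Structures are finite and non-empty, and may have loops. A \emph{2-type} fixes the truth values of all atoms $R(x,y)$ and $R(y,x)$ for a pair of distinct elements. It is \emph{silent} if all are false, and \emph{audible} otherwise. The \emph{dual} $\tilde\eta$ of a 2-type $\eta$ exchanges $x$ and $y$.

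We write $e_i$ for unit vectors, $\norm{\cdot}$ for the maximum norm and $\norm{\cdot}_1$ for the sum norm. Distances refer to the maximum norm. Let $\exp_0(n)=n$, $\exp_{k+1}(n)=2^{\exp_k(n)}$ and $\tow(n)=\exp_n(1)$. The class $\Tower$ consists of the problems decidable in time $\tow(f(n))$ for some elementary function $f$. Hardness for it refers to elementary many-one reductions~\cite{schmitz}.

\para{Linear algebra and cones}
For $S\subseteq\R^d$, let $\cone(S)$ be the set of finite non-negative real combinations of elements of $S$, and let $\ccone(S)$ be its closure. We say that $\ell\in\R^d$ is \emph{non-negative on} $S$ if $\ell\cdot s\ge0$ for all $s\in S$. We use three standard facts.
\begin{itemize}
\item If $b$ and the elements of $S$ are rational and $b\in\cone(S)$, then the coefficients can be chosen rational.
\item (Separation) If $b\notin\cone(S)$, then some real $\ell\ne0$ is non-negative on $S\cup\{-b\}$.
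\item (Cramer's rule) A solvable system of weak linear inequalities in $d$ real unknowns, with integer data of absolute value at most $h\geq1$, has a solution of norm at most $(dh)^d$.
\end{itemize}
We also need the following sensitivity bounds.

\begin{lemma}[{\cite{cgst}; see \cite[Theorems 10.5 and 17.2]{schrijver}, with objective $0$}]\label{lem:cgst}
Let $A$ be an integer matrix with $d$ columns whose subdeterminants have absolute value at most $\Delta\ge1$. Put $P(c)=\{z\in\R^d: Az\le c\}$.
\begin{enumerate}
\item[(i)] If $P(c')\ne\emptyset$, every point of $P(c)$ is within distance $d\Delta\norm{c-c'}$ of $P(c')$.
\item[(ii)] If $P(c)$ has an integer point, every point of $P(c)$ is within distance $d\Delta$ of an integer point of $P(c)$.
\end{enumerate}
\end{lemma}

\para{Arithmetics}
A \emph{term} is an affine form with integer coefficients, written in binary. The \emph{linear atoms} are $t\ge0$ and $t\equiv0\pmod q$, for terms $t$ and constants $q\ge1$. Each of the following three \emph{arithmetics} has the linear atoms and one further kind of atom.
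\begin{itemize}
\item $\Aut$, for a fixed base $p\ge2$, has atoms $\cM(t_1,\dots,t_k)$, where $\cM$ is a nondeterministic finite automaton over $\{0,\dots,p-1\}^k$. The atom holds if $\cM$ accepts some base-$p$ representation of the tuple, least significant digits first.
\item $\Div$ has atoms $t\mid t'$.
\item $\Pow$ has atoms $t'=2^t$.
\end{itemize}
These further atoms are false when an argument is negative. The automata define exactly the relations that are first-order definable in B\"uchi arithmetic of base $p$~\cite{bhmv}; our complexity bound assumes that they are given as automata.

For an arithmetic $\cA$, a set $S\subseteq\Z^d$ is \emph{$\cA$-definable} if it is defined by an existentially quantified Boolean combination of atoms of $\cA$. Such sets are effectively closed under union, intersection, and integer affine images and preimages. Their emptiness is decidable for $\Div$~\cite{beltyukov,lipshitz}. For $\Pow$ it is decidable~\cite{semenov}, and non-emptiness is in $\mathsf{NP}$~\cite{cms}.

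\section{The logics and the bounds known for them}

Let $\cA$ be an arithmetic. The formulas of $\GP[\cA]$ use only the variables $x$ and $y$. They are built from relational atoms and equalities by Boolean connectives and the two rules below, in which $x$ and $y$ may also be exchanged.
\begin{itemize}
\item (Local formulas) Let $\theta(z_1,\dots,z_k)$ be an atom of $\cA$. Let $\varphi_1,\dots,\varphi_k$ be \emph{guarded}, that is, conjunctions with a conjunct of the form $R(x,y)$ or $R(y,x)$. Then
\[\theta(\cnt{\varphi_1},\dots,\cnt{\varphi_k})\]
is a formula with free variable $x$. The \emph{counting term} $\cnt{\varphi_i}$ denotes the number of $y$ satisfying $\varphi_i(x,y)$.
\item (Global formulas) If each $\psi_i$ has at most the free variable $x$ and $\kappa_i\in\Z$, then
\[\textstyle\sum_i\kappa_i\,|\psi_i|>0\]
is a sentence. Here $|\psi_i|$ is the number of elements satisfying $\psi_i$.
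\end{itemize}
We write $\exists x\,\psi$ for $|\psi|>0$, and $\forall x\,\psi$ for its dual. The logic $\GP$ of~\cite{blt}, including its modulus constraints, is the fragment that has only linear atoms and only these two global quantifiers.

Each $\GP[\cA]$ expresses properties that linear constraints cannot, whether local or global. Indeed, on stars with colored leaves, an induction on formulas shows that linear constraints define only semilinear conditions on the numbers of leaves of each color.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
\hline
Local atoms & Global $\exists$ and $\forall$ only & Arbitrary linear global constraints\\
\hline
linear & $\EXP$-complete \cite{blt} & decidable \cite{blpt}\\
$\Aut$ & \textbf{$\EXP$-complete, Thm~\ref{thm:aut}} & not settled here\\
$\Div$ & \textbf{decidable, Thm~\ref{thm:div}} & \textbf{undecidable, Thm~\ref{thm:neg}}\\
$\Pow$ & \textbf{$\Tower$-complete, Thm~\ref{thm:pow}} & \textbf{undecidable, Thm~\ref{thm:neg}}\\
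\hline
\end{tabular}
\caption{Finite satisfiability. Bold entries are proved here. Those in the middle column also hold for the full logics $\GP[\cA]$, which have homogeneous global constraints.}
\label{tab}
\end{table}

\section{Finite satisfiability of $\GP[\Aut]$ is in $\EXP$}

This section establishes the following.

\begin{theorem}\label{thm:aut}
For every fixed $p\ge2$, finite satisfiability of $\GP[\Aut]$ is $\EXP$-complete.
\end{theorem}

\para{From sentences to cones}
The first step works for all three arithmetics. It adapts the behavior vectors and the matching condition of~\cite{blt}.

Fix a sentence $\varphi$ of $\GP[\cA]$. We may assume that $\exists x\,(x=x)$ is one of its conjuncts. We identify a formula having at most one free variable with the result of exchanging $x$ and $y$ in it. Let $\Cl$ consist of the atoms $U(x)$ and $R(x,x)$ over the vocabulary of $\varphi$, together with all local and global subformulas of $\varphi$. Let $\gamma_1,\dots,\gamma_r$ be the global members of $\Cl$, and let $\cnt{\varphi_1},\dots,\cnt{\varphi_k}$ be the counting terms of the local members.

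The sentence $\varphi$ is a Boolean combination of the $\gamma_j$. Call $\Gamma\subseteq\{\gamma_1,\dots,\gamma_r\}$ \emph{admissible} if making exactly its members true makes $\varphi$ true. The next definitions depend on an admissible $\Gamma$.

\begin{definition}[Types and colors]
A \emph{type} is a set $\pi\subseteq\Cl$ whose global members are exactly those in $\Gamma$. A \emph{color} is a triple $c=(\pi,\eta,\pi')$, where $\pi,\pi'$ are types and $\eta$ is an audible 2-type. Its dual is $\tilde c=(\pi',\tilde\eta,\pi)$. We write $\Col$ for the set of colors and $\Col_\pi$ for those with first component $\pi$.
\end{definition}

Regard the members of $\Cl$ as propositional variables. A type $\pi$ then gives a truth value to every subformula with at most one free variable. It also gives truth values to $\varphi_1,\dots,\varphi_k$ under the assumption $x=y$; let $a_\pi\in\{0,1\}^k$ list them. A color $c$ gives truth values to $\varphi_1,\dots,\varphi_k$ under the assumption $x\ne y$; let $m_c\in\{0,1\}^k$ list them.

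\begin{definition}[Behavior vectors]
Let $\theta_\pi(z_1,\dots,z_k)$ be the conjunction of the arithmetic atoms of the local formulas in $\pi$ and the negated atoms of those in $\Cl\setminus\pi$. The set of \emph{behavior vectors} of $\pi$ is
\[\cB_\pi=\Bigl\{f\in\N^{\Col_\pi}:\ \theta_\pi\Bigl(a_\pi+\sum_cf(c)\,m_c\Bigr)\Bigr\}.\]
We put $f(c)=0$ for $c\notin\Col_\pi$.
\end{definition}

\begin{definition}[Characteristic set]
Define $g_\pi\in\Z^r$ as follows. If $\gamma_j$ is $\sum_i\kappa_i|\psi_i|>0$, the $j$th entry is the sum of those $\kappa_i$ for which $\pi$ makes $\psi_i$ true, multiplied by $-1$ if $\gamma_j\notin\Gamma$. Let $\beta\in\{0,1\}^r$ be the indicator vector of $\Gamma$. In $\Z^{\Col}\times\Z^r$, put $b_\Gamma=(0,\beta)$ and
\[S_\Gamma=\Bigl\{\Bigl(\sum_cf(c)(e_c-e_{\tilde c}),\ g_\pi\Bigr):\ \pi\text{ a type},\ f\in\cB_\pi\Bigr\}\ \cup\ \{(0,-e_j):1\le j\le r\}.\]
\end{definition}

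There are exponentially many sets $\Gamma$, types and colors. Each $S_\Gamma$ is $\cA$-definable, by a formula computable in exponential time.

\begin{lemma}\label{lem:cone}
The sentence $\varphi$ has a finite model if and only if $b_\Gamma\in\cone(S_\Gamma)$ for some admissible $\Gamma$.
\end{lemma}

\begin{proof}
By clearing denominators, $b_\Gamma\in\cone(S_\Gamma)$ holds exactly when there is a finite family $(\pi_v,f_v)_{v\in V}$ with $f_v\in\cB_{\pi_v}$ that satisfies:
\begin{itemize}
\item (Matching) $\sum_vf_v(c)=\sum_vf_v(\tilde c)$ for every color $c$;
\item (Global) $\sum_vg_{\pi_v}\ge\beta$, entry by entry.
\end{itemize}

\textbf{From a model to a family.} Let $V$ be the domain and $\Gamma$ the set of true $\gamma_j$. Let $\pi_v$ be the set of members of $\Cl$ true at $v$. Let $f_v(\pi_v,\eta,\pi')$ count the $u\ne v$ such that $(v,u)$ has 2-type $\eta$ and $\pi_u=\pi'$. The $\varphi_i$ are guarded, so silent pairs contribute to no count. Hence the counting terms at $v$ have the values $a_{\pi_v}+\sum_cf_v(c)m_c$, and $f_v\in\cB_{\pi_v}$. Reversing pairs gives Matching, and the choice of $\Gamma$ gives Global.

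\textbf{From a family to a model.} The set $V$ is non-empty because $\beta\ne0$. After doubling the family, all sums in Matching are even. Give each $v$ exactly $f_v(c)$ half-edges of color $c$. We can pair up all half-edges so that paired ones have dual colors; evenness takes care of the colors with $c=\tilde c$. Number the pairs $1,\dots,M$, and let pair $j$ join color $c_j$ at $u_j$ to color $\tilde c_j$ at $v_j$.

Take the domain $V\times\Z/(2M+1)\Z$. At $(v,i)$, interpret the atoms $U(x)$ and $R(x,x)$ according to $\pi_v$. For all $i$ and $j$, give the pair $\bigl((u_j,i),(v_j,i+j)\bigr)$ the 2-type of $c_j$. Make the remaining pairs silent. The residues $\pm1,\dots,\pm M$ are distinct and non-zero, so we create no loop and treat no unordered pair twice. If we label $(v,i)$ by $\pi_v$, then it has exactly $f_v(c)$ neighbors of color $c$.

By induction on formulas, a member of $\Cl$ holds at $(v,i)$ if and only if it belongs to $\pi_v$. For a local formula, the induction hypothesis shows that its counting terms are the corresponding entries of $a_{\pi_v}+\sum_cf_v(c)m_c$, and we use $f_v\in\cB_{\pi_v}$. For a global formula we use Global, since taking $2M+1$ copies does not change the sign of a homogeneous form. As $\Gamma$ is admissible, $\varphi$ holds.
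\end{proof}

\para{The construction for automata}
We now present $S_\Gamma$ by a graph in which a flow is multiplied by $p$ whenever a digit is read.

\begin{definition}[Gain graph]
A \emph{gain graph} is a finite directed multigraph with a source that has no incoming edges and a different sink that has no outgoing edges. Each edge $t$ has an integer \emph{gain} $\lambda_t\ge1$ and a \emph{label} $l_t\in\Z^d$. A \emph{run} is a path $t_1\cdots t_n$ from the source to the sink, with repetitions allowed. Its \emph{value} is $\sum_i\lambda_{t_1}\cdots\lambda_{t_{i-1}}\,l_{t_i}$.
\end{definition}

\begin{lemma}\label{lem:flow}
Given a gain graph and $b\in\Z^d$, one can decide in polynomial time whether $b$ is in the cone generated by the values of the runs.
\end{lemma}

The proof is by linear programming and is given in Appendix~\ref{app:flow}.

\begin{lemma}\label{lem:graph}
For $\cA=\Aut$, one can construct in exponential time a gain graph whose set of run values is $S_\Gamma$.
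\end{lemma}

\begin{proof}
For each type $\pi$ we build an automaton $\cM_\pi$ that accepts exactly the representations, with any number of leading zeros, of the tuples in $\N^k$ satisfying $\theta_\pi$. An input automaton can be made insensitive to leading zeros in polynomial time, and then complemented in exponential time. A linear atom has a deterministic automaton of exponential size. We use auxiliary tracks for the non-negative arguments of automata, form the required intersections and unions of these polynomially many automata, project the auxiliary tracks away, and adjust for leading zeros again. Only atoms are complemented, so the total time is exponential.

Let $N=|\Col|+1$. Apart from the source and the sink, the vertices of the graph are the triples $(\pi,q,h)$, where $q$ is a state of $\cM_\pi$ and $h\in\{0,\dots,pN\}^k$. The following edges are present whenever both of their ends are vertices.
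\begin{itemize}
\item (Start) From the source to $(\pi,q,a_\pi)$ for initial $q$, with gain $1$ and label $(0,g_\pi)$.
\item (Add $c$) From $(\pi,q,h)$ to $(\pi,q,h+m_c)$ for $c\in\Col_\pi$, with gain $1$ and label $(e_c-e_{\tilde c},0)$.
\item (Shift) From $(\pi,q,h)$ to $(\pi,q',\floor{h/p})$ if $\cM_\pi$ moves from $q$ to $q'$ on the letter $h\bmod p$, with gain $p$ and label $0$.
\item (Stop) From $(\pi,q,0)$ to the sink for accepting $q$, with gain $1$ and label $0$.
\item (Slack) From the source to the sink, with gain $1$ and label $(0,-e_j)$, for $1\le j\le r$.
\end{itemize}

Consider a run through the vertices of $\pi$. Let $f(c)$ be the sum, over the Add-$c$ edges traversed so far, of $p^i$, where $i$ is the number of shifts preceding the edge. Suppose that $j$ shifts have been made and that the letters read represent $w\in\N^k$. Then the invariant $a_\pi+\sum_cf(c)m_c=w+p^jh$ holds. At the end $h=0$ and the word is accepted. So $f\in\cB_\pi$, and the value of the run is the element of $S_\Gamma$ given by $\pi$ and $f$.

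Conversely, let $f\in\cB_\pi$. In round $j=0,1,\dots$, add each $c$ as many times as the $j$th digit of $f(c)$, and then shift. The entries of $h$ are at most $N$ at the start of a round and at most $pN$ within it. Once the digits are exhausted, $h$ eventually becomes $0$. By the invariant, the word read by then is accepted by $\cM_\pi$. Following an accepting computation gives the required run.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aut}]
For each admissible $\Gamma$, apply Lemma~\ref{lem:flow} to $b_\Gamma$ and the graph of Lemma~\ref{lem:graph}. This takes exponential time and is correct by Lemma~\ref{lem:cone}. Hardness holds already for $\GP$~\cite{bopt,blt}.
\end{proof}

\section{Finite satisfiability of $\GP[\Div]$ is decidable}

We turn to divisibility.

\begin{theorem}\label{thm:div}
Finite satisfiability of $\GP[\Div]$ is decidable.
\end{theorem}

\para{Integer refutations}
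Finite models can be enumerated, so what we need is a checkable certificate for $b\notin\cone(S)$. A separating vector may have to be irrational, as it does for $S=\{(a,a')\in\Z^2:a'>\sqrt2\,a\}$. The next notion excludes this behavior.

\begin{definition}[Tame set]
For $d\ge1$, a set $S\subseteq\Z^d$ is \emph{$B$-tame} if there is a non-zero $v\in\Z^d$ with $\norm v\le B$ such that either $v$ is non-negative on $S$, or both $v$ and $-v$ lie in $\ccone(S)$. It is \emph{tame} if it is $B$-tame for some $B$.
\end{definition}

\begin{definition}[Refutation]
A \emph{refutation} of $(S,b)$ is a sequence $\ell_1,\dots,\ell_j\in\Z^d$ with $j\le d$ such that $(\ell_1\cdot z,\dots,\ell_j\cdot z)$ is lexicographically non-negative for every $z\in S$ and lexicographically negative for $z=b$.
\end{definition}

Lexicographically non-negative vectors form a convex cone, so a refutation shows that $b\notin\cone(S)$. If $S$ is $\cA$-definable, checking a refutation amounts to one emptiness test for an $\cA$-definable set.

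\begin{lemma}\label{lem:refute}
Suppose that all $\cA$-definable sets are tame. If $S\subseteq\Z^d$ is $\cA$-definable and $b\in\Z^d\setminus\cone(S)$, then $(S,b)$ has a refutation.
\end{lemma}

\begin{proof}
We first claim that if a real $\ell\ne0$ is non-negative on a definable set $X\subseteq\Z^d$, then so is some non-zero integer vector. We use induction on $d$. Take $v$ from the tameness of $X$. If $v$ is non-negative on $X$, we are done. Otherwise $\pm v\in\ccone(X)$, so $\ell\cdot v=0$ and in particular $d\ge2$. Choose $i$ with $v_i\ne0$ and put $Pz=(v_iz_j-v_jz_i)_{j\ne i}$. The map $P:\R^d\to\R^{d-1}$ is onto and has kernel $\R v$. Hence $\ell=P^{\mathsf T}\ell'$ for some real $\ell'\ne0$, which is non-negative on the definable set $PX$. By induction some integer $\ell''\ne0$ is non-negative on $PX$, and $P^{\mathsf T}\ell''$ proves the claim.

We prove the lemma by another induction on $d$; it is vacuous for $d=0$. By separation and the claim, some integer $\ell_1\ne0$ is non-negative on $S\cup\{-b\}$. If $\ell_1\cdot b<0$, it is a refutation. Otherwise $b$ lies in the hyperplane $H=\{z:\ell_1\cdot z=0\}$. Let $Q$ delete a coordinate in which $\ell_1$ is non-zero. Then $Q$ is injective on $H$, so $Qb\notin\cone(Q(S\cap H))$. By induction $(Q(S\cap H),Qb)$ has a refutation $\ell_2,\dots,\ell_j$. The sequence $\ell_1,Q^{\mathsf T}\ell_2,\dots,Q^{\mathsf T}\ell_j$ refutes $(S,b)$.
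\end{proof}

A \emph{limit direction} of $S$ is a point in the closure of $\{s/\norm s:s\in S\setminus\{0\}\}$.

\begin{lemma}\label{lem:directions}
Let $S\subseteq\Z^d$ and $C=\ccone(S)$. If every limit direction of $S$ lies in $\cone(C\cap\Q^d)$, then $S$ is tame.
\end{lemma}

\begin{proof}
The set $D$ of limit directions is compact, and we may assume that it is non-empty. If $0$ is not in its convex hull, some linear functional is strictly positive on $D$. This is an open condition, so the functional can be chosen rational, and then integral. Otherwise $0$ is a convex combination of points of $D$. By the hypothesis, it is then a non-empty positive combination of non-zero integer vectors of $C$. Any vector $v$ in this combination satisfies $\pm v\in C$.
\end{proof}

\para{Tameness for divisibility}
Let $\Phi$ be a conjunction of constraints $f_i\mid g_i$ between terms in the ordered variables $\xi_1,\dots,\xi_N$. A solution of $\Phi$ is required to make every $f_i$ non-zero. A term is \emph{primitive} if its coefficients and its constant have greatest common divisor $1$. For primitive $f$, let $M_f$ be the least additive group of terms that contains $f$ and that contains $ag_i$ whenever it contains $af_i$, for $a\in\Z$. At a solution of $\Phi$, every member of $M_f$ evaluates to a multiple of $f$. The system $\Phi$ is \emph{increasing} if, for every $k$ and every primitive $f$ whose last variable is $\xi_k$, the only members of $M_f$ in the variables $\xi_1,\dots,\xi_k$ are the integer multiples of $f$.

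The following is a special case of Lipshitz's local-to-global principle, since an integer solution is a solution modulo every prime.

\begin{lemma}[{\cite{lipshitz}; in this form \cite[Theorem 4]{dhmp}}]\label{lem:lipshitz}
An increasing system with a solution in $\Z^N$ has a solution in $\N^N$.
\end{lemma}

We apply it in many different coordinate systems, so as to steer solutions in prescribed rational directions.

\begin{lemma}\label{lem:divtame}
Every $\Div$-definable set is tame.
\end{lemma}

\begin{proof}
For $t\ge1$, the condition $t\nmid t'$ is equivalent to $\exists z\,(1\le z\le t-1\wedge t\mid t'-z)$. Congruences are divisibilities with a constant divisor. After case distinctions on signs, a definable set $S$ is therefore a finite union of projections of solution sets of systems of the following kind: a conjunction of inequalities $g\ge0$ and divisibilities $f_i\mid g_i$, with $f_i\ge1$ among the inequalities.

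Let $C=\ccone(S)$ and let $u=\lim s^i/\norm{s^i}$ with $s^i\in S$. We verify the condition of Lemma~\ref{lem:directions}. If a subsequence of the $s^i$ is bounded, then $u$ is a positive multiple of an element of $S$. So assume $\norm{s^i}\to\infty$. We may also assume that the $s^i$ are projections of solutions $z^i$ of one system. The sequence $(z^i)$ gives a solution $z^*$ of that system in a non-principal ultrapower of the ordered ring $\Z$.

\textbf{Adapted bases.} Let $\Lambda$ be the additive group generated by $1$ and the entries of $z^*$. For non-zero $a\in\Lambda$, consider the subgroup
\[\{a'\in\Lambda:\ |a'|\le n|a|\text{ for some }n\in\N\}.\]
These subgroups form a chain, and the quotient of $\Lambda$ by any of them is torsion-free. As $\Lambda$ is finitely generated, the chain is finite, say $\Z=\Lambda_0\subsetneq\dots\subsetneq\Lambda_r=\Lambda$, and each $\Lambda_j/\Lambda_{j-1}$ is free. Every $a\in\Lambda_j\setminus\Lambda_{j-1}$ defines the subgroup $\Lambda_j$. An \emph{adapted basis} is a basis $1,\xi^*_1,\dots,\xi^*_N$ of $\Lambda$ in which the $\xi_i^*$ form consecutive blocks $1,\dots,r$, and block $j$ lifts a basis of $\Lambda_j/\Lambda_{j-1}$.

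Express the entries of $z^*$ in an adapted basis and substitute these expressions into the system. We get a system in variables $\xi$ that has the solution $\xi^*$. Each of its integer solutions is mapped to a point $s(\xi)\in S$ by a fixed affine map.

The divisibility part $\Phi$ of this system is increasing. To see this, let $f$ be primitive with last variable in block $j$, and let $g\in M_f$ use no later variable. Then $f(\xi^*)\in\Lambda_j\setminus\Lambda_{j-1}$ and $g(\xi^*)\in\Lambda_j$. Since $f(\xi^*)$ divides $g(\xi^*)$ and the quotient is bounded by an ordinary integer, the quotient is an ordinary integer $q$. Now $g-qf$ vanishes at $\xi^*$, so $g=qf$ by linear independence. By \L o\'s's theorem, $\Phi$ has a solution in $\Z^N$. Lemma~\ref{lem:lipshitz} thus shows:
\begin{equation}\label{eq:adapted}
\text{in the coordinates of every adapted basis, $\Phi$ has a solution in $\N^N$.}
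\end{equation}

\textbf{Solutions with prescribed directions.} Fix an adapted basis, and write $\xi^{(j)}$ for block $j$ of $\xi$. For each block, let $v_j$ be a non-zero rational vector of the same dimension. We claim that there are integer solutions $\xi(n)$ of $\Phi$ and numbers $\rho_j(n)>0$ such that, as $n\to\infty$,
\begin{equation}\label{eq:scales}
\xi^{(j)}(n)/\rho_j(n)\to v_j,\qquad\rho_1(n)\to\infty,\qquad\rho_{j+1}(n)/\rho_j(n)\to\infty.
\end{equation}
A unimodular change of coordinates inside each block keeps the basis adapted. So, to prove the claim, we may assume that $v_j$ is a positive multiple of the last unit vector of its block. The coordinates $\zeta_1=\xi_1-n$ and $\zeta_{i+1}=\xi_{i+1}-n\xi_i$ again belong to an adapted basis. By~\eqref{eq:adapted}, there is a solution with $\xi_1\ge n$ and $\xi_{i+1}\ge n\xi_i$ for all $i$. Let $\rho_j(n)$ be the last entry of its block $j$ divided by the last entry of $v_j$. Then~\eqref{eq:scales} holds.

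\textbf{The limit direction.} Let $\omega_j$ be the standard part of $\xi^{*(j)}/\norm{\xi^{*(j)}}$. Let $g$ be a non-constant term whose last variable is in block $j$, and let $\bar g$ be its coefficient vector on that block. The standard part of $g(\xi^*)/\norm{\xi^{*(j)}}$ is $\bar g\cdot\omega_j$. It is non-zero, because numerator and denominator both lie in $\Lambda_j\setminus\Lambda_{j-1}$. Thus each inequality $g\ge0$ of the system is either constant and true, or satisfies $\bar g\cdot\omega_j>0$. If every $v_j$ is close enough to $\omega_j$, then $\bar g\cdot v_j>0$ as well. By~\eqref{eq:scales}, $\xi(n)$ then satisfies all the inequalities for large $n$, and so $s(\xi(n))\in S$.

Since $\norm{s^i}\to\infty$, the map $s(\xi)$ is not constant. Let $j$ be the last block on which it depends, and let $L$ be its coefficient matrix on that block. By the preceding paragraph, $L\omega_j\ne0$ and $u=L\omega_j/\norm{L\omega_j}$. Moreover $s(\xi(n))/\rho_j(n)\to Lv_j$, so $Lv_j\in C\cap\Q^d$ for every rational $v_j$ close enough to $\omega_j$. The point $\omega_j$ is a convex combination of such vectors. Hence $u\in\cone(C\cap\Q^d)$.
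\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
Search in parallel for a finite model of $\varphi$ and for refutations of $(S_\Gamma,b_\Gamma)$ for all admissible $\Gamma$. Candidates of both kinds can be checked. By Lemmas~\ref{lem:cone}, \ref{lem:refute} and~\ref{lem:divtame}, exactly one of the two searches succeeds.
\end{proof}

\section{Finite satisfiability of $\GP[\Pow]$ is $\Tower$-complete}

For exponentiation we obtain matching bounds.

\begin{theorem}\label{thm:pow}
Finite satisfiability of $\GP[\Pow]$ is $\Tower$-complete. Hardness holds already for sentences whose only global quantifiers are $\exists x$ and $\forall x$.
\end{theorem}

\para{The upper bound}
We need a quantitative form of tameness, in which the height of the tower does not depend on the coefficients.

\begin{definition}[Description]
A \emph{description} of $S\subseteq\Z^d$ of \emph{rank} $m$ is a Boolean combination $\psi(s,u,w)$ of linear atoms such that
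\[S=\{s:\ \psi(s,u,2^u)\text{ for some }u\in\N^m\},\qquad 2^u:=(2^{u_1},\dots,2^{u_m}).\]
We call the $u_i$ \emph{exponents} and the $w_i$ their \emph{powers}. The \emph{size} of the description is $d+m+2$ plus the length of $\psi$ with all numbers in unary.
\end{definition}

Quantifier elimination for Presburger arithmetic has elementary cost~\cite{oppen}. So we can eliminate any set of existential variables that are neither exponents nor powers, at the price of changing size $n$ to $\exp_{O(1)}(n)$. The same goes for an exponent whose power does not occur. Every $\Pow$-definable set therefore has a description computable in elementary time: introduce an exponent $u=\max(t,0)$ for each atom $t'=2^t$, and eliminate the original quantified variables.

\begin{lemma}\label{lem:powtame}
A subset of $\Z^d$ with a description of rank $m$ and size $n$ is $\exp_{O(d(m+1)^2)}(n)$-tame.
\end{lemma}

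The proof is in Appendix~\ref{app:pow}. Its idea is that the exponents witnessing any $d+1$ points of the set leave a common large gap. Such a gap can be widened indefinitely. This places the points very close to a cone spanned by small integer vectors of the closed cone.

\begin{lemma}\label{lem:smallref}
Let $S\subseteq\Z^d$ have a description of rank $m$ and size $n$, and let $b\in\Z^d\setminus\cone(S)$. Then $(S,b)$ has a refutation whose vectors have norm at most $\exp_{O(d^3(m+1)^2)}(n+\norm b)$.
\end{lemma}

\begin{proof}
The construction in Lemma~\ref{lem:refute} appeals to tameness at most $d^2$ times, in dimensions at most $d$. Each set involved is obtained from $S$ or an earlier set by a constant number of the following operations: adjoining a point, intersecting with a hyperplane, and taking a linear image. They preserve the rank. The resulting size, and the norms of the vectors computed between two appeals, are elementary in the sizes and norms obtained so far. By Lemma~\ref{lem:powtame}, each appeal adds $O(d(m+1)^2)$ exponentials.
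\end{proof}

\para{Computing with cones}
For the lower bound, we show that ratios of cardinalities can evaluate arithmetic expressions exactly.

\begin{definition}[Cone program]
A \emph{cone program} has variables ranging over $\Q_{\ge0}$. It consists of homogeneous linear equations with integer coefficients and of \emph{hull constraints}
\[(z_0,z_1,\dots,z_k)\in\cone\{(1,a):a\in X\},\]
where $X\subseteq\N^k$ is defined by a conjunction $\theta$ of atoms of $\Pow$.
\end{definition}

We can also use a projection of such a set $X$, by giving the extra coordinates fresh variables.

\begin{lemma}\label{lem:program}
From a cone program and one of its variables $z$, one can compute in polynomial time a sentence of $\GP[\Pow]$ that has a finite model exactly when the program has a solution with $z>0$. Its only global quantifiers are $\exists x$ and $\forall x$.
\end{lemma}

\begin{proof}
Take a unary predicate $A_{z'}$ for every variable $z'$, and a binary predicate $G$. Require $\exists x\,A_z(x)$ and $\forall x\,\cnt{G(x,y)}=1$. For each equation $\sum_i\kappa_iz_i=0$, require
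\[\forall x\ \textstyle\sum_i\kappa_i\,\cnt{G(y,x)\wedge A_{z_i}(y)}=0.\]
For each hull constraint, take fresh binary predicates $F_1,\dots,F_k$ and require
\begin{gather*}
\forall x\,\bigl(A_{z_i}(x)\to\cnt{F_i(x,y)\wedge A_{z_0}(y)}=1\bigr)\qquad(1\le i\le k),\\
\forall x\,\bigl(A_{z_0}(x)\to\theta(\cnt{F_1(y,x)\wedge A_{z_1}(y)},\dots,\cnt{F_k(y,x)\wedge A_{z_k}(y)})\bigr).
\end{gather*}
In a model, summing over $x$ shows that the cardinalities $|A_{z'}|$ solve the program.

Conversely, scale a solution so that its values, and the coefficients witnessing the hull constraints, are integers. Choose sets $A_{z'}$ of these sizes in a common domain. Let $G$ map all elements to a single one. For a hull constraint, $(z_1,\dots,z_k)$ is now a sum of $z_0$ tuples from $X$. Assign one tuple to each element of $A_{z_0}$. Let $F_i$ be a function from $A_{z_i}$ to $A_{z_0}$ whose fibers have the sizes given by the $i$th entries of these tuples.
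\end{proof}

\begin{definition}[Multiplier]
A \emph{multiplier} for $c\in\Q_{\ge0}$ is a cone program with two distinguished variables whose solutions, restricted to these variables, are exactly the pairs $(z,cz)$ with $z\in\Q_{\ge0}$.
\end{definition}

Given a multiplier for $c$, we can use an expression $cz$ in a program by inserting a fresh copy of the multiplier. A natural number in binary has a multiplier consisting of one equation. The number $\tow(j)$ has one of size polynomial in $j$: use the hull constraint for $X=\{\tow(j)\}$, a projection of the set defined by $a_0=1\wedge\bigwedge_{i<j}a_{i+1}=2^{a_i}$. From multipliers for $c$ and $c'$, the equations
\[z'=cz+c'z,\qquad z'=c(c'z),\qquad z'+c'z=cz,\qquad c'z'=cz\]
give multipliers for $c+c'$, for $cc'$, for $c-c'$ if $c\ge c'$, and for $c/c'$ if $c'>0$.

Let $E(c)=2^{\floor c}(1+c-\floor c)$ be the piecewise linear interpolation of $2^a$, $a\in\N$. It is convex, so it lies above the extension of each of its linear pieces:
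\begin{equation}\label{eq:support}
E(c)\ge2^a(1+c-a)\quad\text{for all }a\in\N,\text{ with equality for }a=\floor c.
\end{equation}
The obvious hull constraint for $E$ enforces only a lower bound. We use~\eqref{eq:support} to enforce the matching upper bound.

\begin{lemma}\label{lem:mult}
Let $K=\tow(j)$ and $c\le K$. One can build a multiplier for $E(c)$ from two copies of a multiplier for $c$ and further constraints of size polynomial in $j$.
\end{lemma}

\begin{proof}
Note that $2^K=\tow(j+1)$. Take the following program, with distinguished variables $z,z'$:
\begin{gather*}
(z,\,cz,\,z')\in\cone\{(1,a,2^a):a\in\N\},\\
(t,\,t',\,2^Kz)\in\cone\{(1,a,2^{K-a}):a\in\N,\ a\le K\},\\
z'+t'=t+ct.
\end{gather*}
The first line and the convexity of $E$ give $z'\ge E(c)z$. Let $\mu_a$ be coefficients witnessing the second line. Then $z=\sum_a\mu_a2^{-a}$. By the third line and~\eqref{eq:support},
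\[z'=\sum_a\mu_a(1+c-a)\le E(c)\sum_a\mu_a2^{-a}=E(c)z.\]
Conversely, let $z'=E(c)z$. The first line holds with weights on $\floor c$ and $\floor c+1$. The other two hold with the single coefficient $\mu_{\floor c}=2^{\floor c}z$.
\end{proof}

This gives $2^a=E(a)$ for natural $a\le K$. It also gives integer division. Let $a<K$ and $b\ge1$ be natural numbers and let $q=\floor{a/b}$. Both $a/b$ and $(a+1)/b$ lie in $[q,q+1]$, where $E$ has slope $2^q$. Therefore
\begin{equation}\label{eq:floor}
2^q=b\Bigl(E\Bigl(\frac{a+1}b\Bigr)-E\Bigl(\frac ab\Bigr)\Bigr),\qquad q=1+\frac ab-\frac{E(a/b)}{2^q}.
\end{equation}
These operations suffice, by a theorem of Mazzanti and Marchenkov.

\begin{lemma}[\cite{mazzanti,marchenkov}]\label{lem:basis}
Every Kalm\'ar elementary function on $\N$ is given by an expression built from its variables and constants using $a+b$, $ab$, $\max(a-b,0)$, $\floor{a/b}$ (taken to be $0$ for $b=0$) and $2^a$.
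\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pow}]
For the upper bound, the dimension, rank and size of each $S_\Gamma$ are elementary in the length of $\varphi$. So the bound of Lemma~\ref{lem:smallref} is a tower of elementary height. For each admissible $\Gamma$, check all candidate refutations within that bound, and accept if some $\Gamma$ has none. Each check takes time elementary in the size of its input. The procedure is correct by Lemma~\ref{lem:cone}.

For the lower bound, consider the problem of deciding whether a Turing machine with an $n$-bit code $e$ halts on empty input within $\tow(n)$ steps. By padding, it is $\Tower$-hard. Let $H(e,t)$ be $1$ if machine $e$ halts on empty input within $t$ steps, and $0$ otherwise. This function is Kalm\'ar elementary, so Lemma~\ref{lem:basis} gives one fixed expression for it.

We rewrite the expression so that no divisor is zero and no difference is negative. Let $Z(b)=\floor{1/(b+1)}$, the indicator of $b=0$. Then $\varepsilon=Z(\floor{(a+1)/(b+1)})$ is the indicator of $a<b$, and
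\[\max(a-b,0)=(a+\varepsilon b)-(b+\varepsilon a),\qquad\floor{a/b}=(1-Z(b))\,\floor{a/(b+Z(b))}.\]
The rewritten expression is still fixed. So there is a constant $c_0$ such that, on input $(e,\tow(n))$, all its subexpressions have values below $K=\tow(n+c_0)$. Start from multipliers for $e$, $\tow(n)$ and the constants. Apply the four field operations, Lemma~\ref{lem:mult} and~\eqref{eq:floor} a constant number of times. This yields, in polynomial time, a multiplier for $H(e,\tow(n))$. Its second distinguished variable can be positive exactly when the machine halts in time. Lemma~\ref{lem:program} completes the reduction.
\end{proof}

\section{Negative results about inhomogeneous global constraints}

Arbitrary linear global constraints can be added to $\GP$ without losing decidability~\cite{blpt}. This fails for two of our logics.

\begin{theorem}\label{thm:neg}
Let $\cA$ be $\Div$ or $\Pow$. It is undecidable whether a sentence of $\GP[\cA]$ has a finite model in which a given unary predicate $O$ has exactly one element.
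\end{theorem}

\begin{proof}
It is undecidable whether a system of equations of the forms $a=1$, $a=b+c$ and $a=bc$ has a solution in positive integers~\cite{matiyasevich}. We represent each unknown by the cardinality of a unary predicate.

Require $\forall x\,\cnt{G(x,y)\wedge O(y)}=1$. At the unique element of $O$, the term $\cnt{G(y,x)\wedge A(y)}$ then equals $|A|$, for every unary $A$. So we can impose any atom of $\cA$ on cardinalities.

Given unary predicates $A,D$ and a counting term $\tau(x)$, we can also impose $|D|=\sum_{v\in A}\tau(v)$. As in Lemma~\ref{lem:program}, we require a fresh relation to be a function from $D$ to $A$ whose fiber over each $v$ has size $\tau(v)$. In $\Pow$ we may put $2^{\tau(v)}$ in place of $\tau(v)$. Below, $\tau(x)$ is $\cnt{R(x,y)\wedge B(y)}$ for a fresh $R$, so $\tau(v)$ can be any number from $0$ to $|B|$, and no other. We impose $|D|=\sum_{v\in A}\tau(v)$, which gives $|D|\le|A||B|$.

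\textbf{Divisibility.} Require in addition that $|B|=|A|+1$, that $|D|\ge1$, and that $|A|$ and $|B|$ both divide $|D|$. Consecutive integers are coprime, so together these conditions express $|D|=q(|A|)$, where $q(a)=a(a+1)$. Multiplication follows from $2bc=q(b+c)-q(b)-q(c)$.

\textbf{Exponentiation.} Take fresh unary predicates $A',P,D'$ and require
\[A\subseteq A',\qquad|A'|=2^{|P|},\qquad|D'|=\sum_{v\in A'}2^{\tau(v)},\qquad|D'|=2^{|P|+|B|}.\]
Since $\tau(v)\le|B|$, this forces $\tau(v)=|B|$ for all $v\in A'$. Hence $|D|=|A||B|$.

In both cases a model yields a solution of the system. Conversely, given a solution, choose unary predicates of the required sizes in a large enough domain, with $A\subseteq A'$, and let $R=A\times B$ in each gadget. Different gadgets use different binary predicates, so they can be satisfied simultaneously.
\end{proof}

\section{Related work}

The closest results are the $\EXP$ bound of Benedikt, Lu and Tan~\cite{blt} and the decidability theorem of~\cite{blpt}. Both concern Presburger constraints, as does the earlier work on $\GP$~\cite{bopt,lutan}. The logic of~\cite{blpt} is incomparable with ours: it has inhomogeneous global constraints but only linear local ones. Lemma~\ref{lem:cone} recasts the matching and duplication arguments of~\cite{blt}, which continue the use of scalable linear systems in~\cite{lst,ph}.

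Flows in automata are used in~\cite{blt}, following~\cite{ssmh}; there the automata are acyclic and count in unary. Finkel and Leroux~\cite{fl} and Leroux~\cite{leroux} proved that the closed convex hull of a set given by a digit automaton is a computable polyhedron. Lemma~\ref{lem:flow} is about the cone itself rather than its closure. Its proof uses familiar tools, namely the occupation measures of discounted Markov decision processes~\cite{puterman} and the repeated shrinking of the support of a linear program.

Lexicographic separation with real coefficients is classical~\cite{ms}. What we add is that integer coefficients suffice for $\Div$ and $\Pow$, with a bound in the second case. For $\Div$ we depend on Lipshitz's increasing systems~\cite{lipshitz,dhmp}; solution sets of divisibility systems were studied model-theoretically by van den Dries and Wilkie~\cite{dw}. For $\Pow$, the removal of the largest power in Appendix~\ref{app:pow} is the usual step of quantifier elimination~\cite{semenov,cp,bcm}. Our multipliers are in the spirit of Tarasov and Vyalyi's evaluation of arithmetic circuits by semidefinite programs~\cite{tv}. Theorem~\ref{thm:neg} uses the quadratic bound on edges behind the non-semilinear spectrum in~\cite{blt}, and Robinson's use of the least common multiple of consecutive integers~\cite{robinson}.

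\section{Conclusion}

Finite satisfiability of guarded two-variable logic stays decidable when the local constraints include automata in a fixed base, divisibility, or $2^x$. Automata leave the complexity at $\EXP$, while $2^x$ raises it to $\Tower$.

We have not determined the complexity of $\GP[\Div]$. It is $\mathsf{NEXP}$-hard, because the existential theory is~\cite{bcp} and its unknowns can be represented by the degrees of one element. Our procedure comes with no explicit upper bound. We also have not settled decidability for $\GP[\Aut]$ with inhomogeneous global constraints, or for base-$2$ automata combined with $2^x$.

\appendix

\section{Proof of Lemma~\ref{lem:flow}: cones of gain graphs}\label{app:flow}

A \emph{flow} is a non-negative real vector $y$, indexed by edges, such that
\[\sum_{t\text{ leaving }q}y(t)=\sum_{t\text{ entering }q}\lambda_t\,y(t)\]
at every vertex $q$ other than the source and the sink. Its value is $\sum_ty(t)l_t$. It is \emph{connected} if every edge of its support lies on a run inside the support. A run $\rho=t_1\cdots t_n$ gives a connected flow of the same value, namely $y^\rho(t)=\sum_{i:\,t_i=t}\lambda_{t_1}\cdots\lambda_{t_{i-1}}$.

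\begin{lemma}\label{lem:decomp}
The connected flows are exactly the elements of $\cone\{y^\rho:\rho\text{ a run}\}$.
\end{lemma}

\begin{proof}
Elements of the cone are clearly connected flows. Conversely, let $y\ne0$ be a connected flow, and restrict the graph to its support. Write $o$ for the sink. For each vertex $q$ other than the source, put $I(q)=\sum_{t\text{ entering }q}\lambda_ty(t)>0$. For an edge $t$ entering $q$, put $\alpha_t=\lambda_ty(t)/I(q)$.

The $\alpha_t$ define a random walk that follows edges backwards. By connectedness it reaches the source with probability $1$ from every vertex. Hence, for every $q$,
\begin{equation}\label{eq:prefix}
\sum_{\rho':\ \text{source}\to q}\ \prod_{t\in\rho'}\alpha_t=1,
\end{equation}
where the sum is over paths and products count edges with multiplicity.

On the vertices other than the source, let $W(q,q')$ be the sum of $\alpha_t/\lambda_t$ over the edges $t$ from $q$ to $q'$. Since $\lambda_t\ge1$, the transpose of $W$ is bounded entrywise by the transition matrix of the walk on its transient states. Thus $W^n\to0$. The flow equations say that $I=WI+I(o)e_o$, so $I=I(o)\sum_nW^ne_o$. That is,
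\begin{equation}\label{eq:suffix}
I(q)=I(o)\sum_{\rho'':\ q\to o}\ \prod_{t\in\rho''}\frac{\alpha_t}{\lambda_t}.
\end{equation}

For a run $\rho$, put $\mu(\rho)=I(o)\prod_{t\in\rho}\alpha_t/\lambda_t>0$. Let $t$ be an edge entering $q$. Split each run as $\rho't\rho''$ at each occurrence of $t$. The gains along $\rho'$ cancel, and~\eqref{eq:prefix} and~\eqref{eq:suffix} give
\[\sum_\rho\mu(\rho)\,y^\rho(t)=1\cdot\frac{\alpha_t}{\lambda_t}\cdot I(q)=y(t).\]
So $y=\sum_\rho\mu(\rho)y^\rho$, a convergent series with positive coefficients. In particular $y$ lies in the linear span of the $y^\rho$. If it were not in their cone, separation inside this span would give a non-zero functional that is non-negative on all $y^\rho$ and non-positive on $y$. The series forces this functional to vanish on every $y^\rho$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
By Lemma~\ref{lem:decomp}, we must decide whether some connected flow has value $b$. Maintain a set $F$ of edges, initially all of them. Consider the linear program whose solutions are the flows of value $b$ supported in $F$. If it is infeasible, reject. Otherwise compute, with one linear program per edge, the set $F'$ of edges that are positive in some solution. Let $F''$ consist of the edges lying on a run inside $F'$. If $F''=F$, accept. Otherwise repeat with $F''$ in place of $F$.

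The support of a connected flow of value $b$ always stays inside $F$, so rejection is correct. On acceptance, an average of solutions has support exactly $F$, and it is connected. Every round but the last removes an edge, so the time is polynomial.
\end{proof}

\section{Proof of Lemma~\ref{lem:powtame}: tameness for exponentiation}\label{app:pow}

A \emph{solution} of a description $\psi$ is a pair $(s,u)$ satisfying $\psi(s,u,2^u)$. All constants hidden in $O(\cdot)$ are absolute. In a description of size $n$, the moduli are at most $n$, and the absolute values of the numbers in any one inequality sum to at most $n$.

\begin{lemma}[Removing the largest power]\label{lem:top}
Let $\psi$ have rank $m\ge2$ and size $n$. There is a formula $\psi'$ of size $\exp_{O(1)}(n)$ in which $w_m$ does not occur, and which has the same solutions as $\psi$ among the pairs with $u_1\le\dots\le u_m$ and $\norm s\le2^{u_{m-1}+1}$.
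\end{lemma}

\begin{proof}
Distinguish cases according to $g=u_m-u_{m-1}$. For each $g\le n+3$, substitute $2^gw_{m-1}$ for $w_m$. In the remaining case $g\ge n+4$, every variable other than $w_m$ has absolute value at most $(g+2)w_{m-1}$. Since $n(g+2)<2^g$, an inequality in which $w_m$ has a non-zero coefficient is decided by the sign of that coefficient. Moreover $u_m\ge n$. For a modulus $q\le n$, the sequence $2^u\bmod q$ is periodic for $u\ge n$, with period at most $q$. So a further case distinction on the residue of $u_m$ removes $w_m$ from each congruence.
\end{proof}

Call a description a \emph{piece} if its conjuncts include a chain of inequalities ordering all exponents, with a largest one named $u_0$, and the condition $w_0\le\norm s\le2w_0$.

\begin{lemma}\label{lem:pieces}
Let $S$ have a description of rank $m$ and size $n$.
\begin{enumerate}
\item[(a)] $S\setminus\{0\}$ is a finite union of sets described by pieces of rank at most $m+1$ and size $\exp_{O(m+1)}(n)$.
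\item[(b)] If $S$ is finite, its elements have norm at most $\exp_{O(m+1)}(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Add an exponent $u_0$ with $w_0\le\norm s\le2w_0$, and split according to the order of the exponents. While the last exponent in the order is not $u_0$, the second last is at least $u_0$, so Lemma~\ref{lem:top} applies. Remove the power of the last exponent and then eliminate that exponent, keeping the conjuncts on $w_0$ and on the order of the others. This happens at most $m$ times.

(b) It suffices to bound the exponents in each piece. These are at most $\log_2\norm s$, so only finitely many tuples of exponents occur in solutions. Eliminate $s$, add an exponent fixed to $0$, and rename. We obtain a formula $\chi(u,2^u)$ with finitely many solutions and with conjuncts $0=u_1\le\dots\le u_k$, where $k\le m+2$.

We show by induction on $k$ that the solutions of such a formula, of size $n_0$, are bounded by $\exp_{O(k)}(n_0)$. The case $k=1$ is trivial. For $k\ge2$, remove $w_k$ by Lemma~\ref{lem:top}, keeping the order conjuncts, and call the result $\chi'$. Eliminating $u_k$ from $\chi'$ gives a formula of the same kind with $k-1$ exponents. Let $n'=\exp_{O(1)}(n_0)$ bound the sizes of both formulas, and let $B$ be the inductive bound on $u_1,\dots,u_{k-1}$. With these exponents fixed, the truth value of $\chi'$ is periodic in $u_k$ for $u_k>n'2^B$. By finiteness it is false there. So each step adds only a constant number of exponentials.
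\end{proof}

Now fix $S\subseteq\Z^d$ with a description of rank $m$ and size $n$. Let $n_1=\exp_{O(m+1)}(n)$ bound the sizes of its pieces. Put
\[C=\ccone(S),\qquad C_h=\cone\{v\in C\cap\Z^d:\norm v\le h\},\qquad h(T)=2^{T+1}T^{2T}.\]
The \emph{gaps} of a solution $(s,u)$ of a piece are the numbers $u_0$ and $u_0-u_i$ for $i\ne0$. There are at most $m+1$ of them.

\begin{lemma}[Approximation]\label{lem:approx}
The following holds for every sufficiently large absolute constant $c$. Let $T\ge n_1$ and $T'=\exp_{c(m+1)}(T)$. If $(s,u)$ is a solution of a piece with no gap in $(T,T']$, then $s$ is within distance $\norm s/T'$ of $C_{h(T)}$.
\end{lemma}

\begin{proof}
If $u_0\le T$, then $\norm s\le2^{T+1}$ and $s\in C_{h(T)}$. So assume $u_0>T'$. Let $I=\{i:u_0-u_i\le T\}$ and put $g_i=u_0-u_i$ for $i\in I$. Let $\chi(s',u',w')$ be the conjunction of:
\begin{itemize}
\item each atom of the piece or its negation, whichever holds at $(s,u)$, with negated inequalities rewritten as weak ones over $\Z$;
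\item the inequalities $-2w'_0\le s'_j\le2w'_0$ for all $j$;
\item the equations $u'_0-u'_i=g_i$ for $i\in I$.
\end{itemize}
Every solution $(s',u')$ of $\chi$ is a solution of the piece, so $s'\in S$. Substitute $2^{-g_i}w'_0$ for $w'_i$, for all $i\in I$. The inequalities of the first two items take the form
\[As'\le w'_0\,\beta+r(u').\]
Here $A$ and $2^T\beta$ are integral, and $r(u')$ collects the constants, the linear occurrences of exponents, and the powers with index outside $I$. The entries of $A$ are at most $T$ in absolute value and $d\le T$, so its subdeterminants are bounded by $\Delta=T^{2T}$.

Let $\delta(u')$ be the minimum of $u'_0$ and the numbers $u'_0-u'_i$ with $i\notin I$. Using $u'_i\le u'_0\le2\cdot2^{u'_0/2}$, we get
\begin{equation}\label{eq:error}
\norm{r(u')}/w'_0\le4T\cdot2^{-\delta(u')/2}
\end{equation}
for all solutions of $\chi$. Define $P=\{z\in\R^d:Az\le\beta\}$, a subset of $[-2,2]^d$.

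\textbf{The polytope $P$ is non-empty and contained in $C$.} The set of values $\delta(u')$, over all solutions of $\chi$, has a description of rank at most $m+1$ and size $\exp_{O(1)}(T)$. It contains $\delta(u)>T'$. For large $c$, Lemma~\ref{lem:pieces}(b) shows that it is infinite. Choose solutions $(s^k,u^k)$ of $\chi$ with $\delta(u^k)\to\infty$, and write $W_k=2^{u^k_0}$, so that $W_k\to\infty$. The points $s^k/W_k$ are bounded, and by~\eqref{eq:error} their accumulation points lie in $P$. Hence $P\ne\emptyset$.

Let $z\in P$. By Lemma~\ref{lem:cgst}(i) and~\eqref{eq:error}, there are points $z^k\to z$ with $Az^k\le\beta+r(u^k)/W_k$. Let $M$ be the product of the moduli in $\chi$. The polyhedron
\[\{y\in\R^d:\ Ay\le(W_k\beta+r(u^k)-As^k)/M\}\]
contains both $0$ and $(W_kz^k-s^k)/M$. By Lemma~\ref{lem:cgst}(ii) it has an integer point $y^k$ within distance $d\Delta$ of the latter. Then $(s^k+My^k,u^k)$ is a solution of $\chi$. So $s^k+My^k\in S$, and $(s^k+My^k)/W_k\to z$. Thus $z\in C$.

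\textbf{The distance estimate.} Multiplying a vertex of $P$ by $2^T$ and by the absolute value of a suitable non-zero subdeterminant of $A$ gives an integer vector of norm at most $2^{T+1}\Delta=h(T)$. Hence $P\subseteq C_{h(T)}$. By Lemma~\ref{lem:cgst}(i) and~\eqref{eq:error}, the point $s/2^{u_0}$ is within distance $d\Delta\cdot4T\cdot2^{-T'/2}$ of $P$. For large $c$ this is at most $1/T'$. Since $2^{u_0}\le\norm s$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:powtame}]
We may assume that $S$ has a non-zero element. Put $J=(d+1)(m+1)$ and
\[T_0=n_1,\qquad T_{j+1}=\exp_{c(m+1)}(T_j),\qquad h_j=h(T_j),\qquad L_j=d(dh_j)^d.\]
Take $c$ large enough for Lemma~\ref{lem:approx} and for $T_{j+1}\ge2(L_j+1)$. We show that $S$ is $4dL_J$-tame, which is a bound of the required form. If some non-zero integer vector $v$ of norm at most $h_J$ has $\pm v\in C$, we are done. Assume that there is none.

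Let $j\le J$. By this assumption, no non-trivial non-negative combination of the non-zero generators of $C_{h_j}$ vanishes. By Gordan's theorem, the system $\ell\cdot v\ge\norm v$, with $v$ ranging over these finitely many generators, is solvable. By Cramer's rule it has a solution $\ell_j$ with $\norm{\ell_j}_1\le L_j$. The triangle inequality gives $\ell_j\cdot z\ge\norm z$ for all $z\in C_{h_j}$.

Take any $d+1$ non-zero points of $S$, and extend each to a solution of a piece. Together they have at most $J$ gaps. So one of the $J+1$ intervals $(T_j,T_{j+1}]$, $0\le j\le J$, contains none of them. For this $j$, Lemma~\ref{lem:approx} shows that each of the chosen points $s$ satisfies
\[\ell_j\cdot\frac s{\norm s}\ \ge\ 1-\frac{1+L_j}{T_{j+1}}\ \ge\ \frac12.\]
Every convex combination of the $d+1$ normalized points therefore has norm at least $1/(2L_j)\ge1/(2L_J)$.

By Carath\'eodory's theorem, the convex hull of $\{s/\norm s:s\in S\setminus\{0\}\}$ is disjoint from the open ball of radius $1/(2L_J)$ around $0$. Separating the two sets gives a real $\ell$ with $\norm\ell_1=1$ and $\ell\cdot s\ge\norm s/(2L_J)$ for all $s\in S$. Round each entry of $4dL_J\ell$ towards zero, and call the resulting integer vector $v$. Then $\norm v\le4dL_J$ and $v\cdot s\ge2d\norm s-d\norm s=d\norm s$ for all $s\in S$. So $v$ is non-zero and non-negative on $S$.
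\end{proof}

\end{document}
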